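# Optimal Non-Log-Concave Sampling in Fisher Information in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries to a smooth nonconvex potential $V$ needed to produce a sample whose Fisher information relative to $\pi\propto e^{-V}$ is at most $\varepsilon^2$. In every fixed dimension $d$, the known upper and lower bounds differ by a power of $\varepsilon$. We analyze an exact random walk on overlapping bins and derive lower bounds from capacity estimates. For a fixed initial KL divergence $K$, the complexity is of exact order $\varepsilon^{-1}\ln^{-1/2}(1/\varepsilon)$ for $d=1$, $\varepsilon^{-2}\ln^{-2}(1/\varepsilon)$ for $d=2$, and $\varepsilon^{-2}$ for $d\ge4$. For $d=3$ it is $\varepsilon^{-2}$ within a factor $(\ln\ln(1/\varepsilon))^2$. For $d\ge5$, the optimal dependence on $K$ is linear.

## I. Introduction

Sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ is a basic task in Bayesian inference and machine learning. When $V$ is not convex, approximating $\pi$ globally is intractable in general. Optimization avoids the same obstacle by asking only for a point with a small gradient. Balasubramanian et al. [1] proposed the corresponding goal for sampling: output a point whose law has relative Fisher information at most $\varepsilon^2$.

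The cost of this task depends on the KL divergence $K$ of the initial distribution from $\pi$. Averaged Langevin Monte Carlo uses $O(dK/\varepsilon^4)$ queries [1]. Chewi and Wibisono [3] reduced the task to high-accuracy log-concave sampling, and the resulting bound was improved in [4]. For fixed $d$, these methods use $K/\varepsilon^2$ queries up to logarithmic factors.

In the other direction, Chewi, Gerber, Lee and Lu [2] proved a lower bound of order $\varepsilon^{-2d/(d+2)}$ up to logarithms, and one of order $\varepsilon^{-1}\ln^{-1/2}(1/\varepsilon)$ for $d=1$. They left open the gap to the upper bound and the dependence on $K$. To our knowledge, the optimal exponent of $\varepsilon$ has not been determined in any fixed dimension.

We determine it in every dimension, and we find the exact order for all $d\neq3$. Write $\ell=\ln(1/\varepsilon)$. For small $\varepsilon$, the following bounds hold up to constants depending only on $d$.

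| Dimension | Lower bound | Upper bound |
|---|---|---|
| $1$ | $1/(\varepsilon\sqrt\ell)$, first proved in [2] | $K/(\varepsilon\sqrt\ell)$ |
| $2$ | $1/(\varepsilon^2\ell^2)$ | $K/(\varepsilon^2\ell^2)$ |
| $3$ | $1/(\varepsilon^2\ln^2\ell)$ | $K/\varepsilon^2$ |
| $4$ | $1/\varepsilon^2$ | $K/\varepsilon^2$ |
| $\ge5$ | $K/\varepsilon^2$ | $K/\varepsilon^2$ |

Firstly, we replace the Langevin diffusion by a random walk on overlapping bins that can be simulated exactly. With bins of unit size, it uses $O(K/\varepsilon^2)$ queries on every run, with no logarithmic factor.

Secondly, we show that wide bins beat this rate in dimensions one and two. The planar result rests on a bound for the number of bins visited by the walk, which holds for every target.

Finally, we prove the lower bounds. The difficulty of finding a hidden mode is governed by the ratio of its capacity to its volume. Attaching a fractal tree to the mode keeps this ratio bounded below when $d\ge4$. A chain of such trees gives the factor $K$ when $d\ge5$.

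## II. Problem Formulation

An algorithm may query a point $x\in\mathbb R^d$ and receive $(V(x),\nabla V(x))$. It may also draw independent samples from a distribution $\mu_0$. It knows $d$, $\varepsilon$ and a number $K\ge1$.

**Assumption 1.**

(a) $\nabla V$ is $1$-Lipschitz and $e^{-V}$ is integrable.

(b) $\mathrm{KL}(\mu_0\|\pi)\le K$, in which $\pi\propto e^{-V}$.

This is the model of [2]. Other Lipschitz constants reduce to (a) by rescaling space. Part (b) plays the role of the initial optimality gap in optimization. No convexity or isoperimetry is assumed.

For a finite measure $\mu$, define
$$I(\mu)=4\int\Big|\nabla\sqrt{d\mu/d\pi}\Big|^2d\pi ,$$
with $I(\mu)=\infty$ if the density or the weak gradient does not exist. Let $N_d(K,\varepsilon)$ be the smallest $T$ for which some randomized algorithm never makes more than $T$ queries and, under Assumption 1, outputs a point whose law satisfies $I(\mu)\le\varepsilon^2$.

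The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$, and $C,c$ denote such constants. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_0(d,K)$. We use three standard facts.

**(F1)** $I$ is convex and homogeneous of degree one, hence subadditive. Convexity also shows that $N_d$ is nondecreasing in $d$: append standard Gaussian coordinates to $\pi$ and $\mu_0$, and delete them from the output.

**(F2)** $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$. In particular, every event $E$ satisfies
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(E))}.$$

**(F3)** If $X$ has a log-concave density, then $\mathrm{Var}\,g(X)\le C\,\mathbb E|X-\mathbb EX|^2\,\mathbb E|\nabla g(X)|^2$ [5].

## III. Simple Bin Walk

Fix a bin width $b$. Let $\psi(t)=(1-|t|)_+^2(1+2|t|)$, and for $z\in\mathbb Z^d$ set
$$\psi_z(x)=\prod_{i=1}^d\psi(x_i/b-z_i),\qquad m(z)=\int\psi_z\,d\pi .$$
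Then $\sum_z\psi_z=1$ and $|\nabla\psi_z|^2\le12d\,\psi_z/b^2$. Write $z\sim z'$ if $\|z-z'\|_\infty=1$, and give this edge the conductance $c(z,z')=m(z)+m(z')$.

The walk has a parameter $s\ge1$. A *step* from $z$ is either a *halt*, with weight $m(z)$, or a *move* to a neighbor $z'$, with weight $s\,c(z,z')$. The weights are normalized by
$$w(z)=m(z)+s\sum_{z'\sim z}c(z,z').$$
A halt leaves the position unchanged and ends a *round*.

The masses $m(z)$ are unknown, but a step can be drawn exactly by rejection from a piecewise exponential envelope, as in [6]. Divide $\mathbb R^d$ into cubic cells of side $h$, with $b/h$ an integer. On the cell with center $y$, define
$$U(x)=V(y)+\langle\nabla V(y),x-y\rangle-dh^2/8 .$$
Assumption 1(a) gives $U\le V\le U+dh^2/4$.

---

**Algorithm 1: One attempt of the bin walk**

**Input:** widths $b,h$, integers $s,k$, and a query budget $B$.

1. Draw $x_0\sim\mu_0$ and choose $z$ with probability $\psi_z(x_0)$. Draw $i^*$ uniformly from $\{1,\ldots,k\}$.
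2. Query those cell centers in $bz+[-2b,2b]^d$ that have not yet been queried.
3. Set $a_{\rm halt}=\psi_z$, and $a_{z'}=s(\psi_z+\psi_{z'})$ for $z'\sim z$. Draw a pair $(o,x)$ with density proportional to $a_o(x)e^{-U(x)}$. Query $x$ and accept with probability $e^{U(x)-V(x)}$. Repeat until a pair is accepted.
4. If $o$ is a neighbor, set $z\leftarrow o$. If $o$ is the $i^*$-th halt, output $x$ and stop. Unless stopped, return to line 2.

Abort whenever the next query would exceed the budget $B$.

---

The accepted pair has density proportional to $a_o(x)e^{-V(x)}$, and is independent of the number of trials. Hence the steps have the required probabilities, and the decision to abort does not depend on the outcome of the step that it cancels. Given a halt at $z$, the point $x$ has law $\psi_z\pi/m(z)$.

Let $n=sk$. Let $p$ be the probability that a run of all $k$ rounds would abort.

**Proposition 1.** *The sub-probability law $\mu$ of the output of Algorithm 1 satisfies*
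$$I(\mu)\lesssim\frac{K+p\ln n}{nb^2}.$$

*Proof.* See Appendix A. ∎

After an abort, we start a new attempt that aims at twice the previous error. The budgets then form a geometric series. With $b=h=s=1$, this gives the following bound.

**Theorem 1.** *For all $d\ge1$, $K\ge1$ and $0<\varepsilon\le1$,*
$$N_d(K,\varepsilon)\lesssim K/\varepsilon^2+K\ln(2K).$$

*Proof.* See Appendix B. ∎

## IV. Wide Bins in Dimensions One and Two

By Proposition 1, one step with bin width $b$ is worth $b^2$ steps with unit bins. A new bin costs about $(b/h)^d$ queries, and a step costs at most $e^{dh^2/4}$ further queries on average. When $b$ is a power of $1/\varepsilon$, we can therefore afford $h=\sqrt\ell$.

For $d=1$, wide bins save a power of $\varepsilon$. For $d=2$, the choice of $h$ saves one factor $\ell$. A second factor is saved because most steps return to bins whose cells are already known. This is analogous to the fact that planar simple random walk visits about $n/\ln n$ sites in $n$ steps [7].

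**Theorem 2.** *For $K\ge1$ and small $\varepsilon$,*
$$N_1(K,\varepsilon)\lesssim\frac{K}{\varepsilon\sqrt\ell},\qquad N_2(K,\varepsilon)\lesssim\frac{K}{\varepsilon^2\ell^2}.$$

*Proof.* See Appendix C. ∎

## V. Minimax Lower Bounds

The next two theorems hold for all randomized algorithms, even if $\mu_0$ is known completely.

**Theorem 3.** *For $K\ge1$ and small $\varepsilon$,*
$$N_1\gtrsim\frac1{\varepsilon\sqrt\ell},\qquad N_2\gtrsim\frac1{\varepsilon^2\ell^2},\qquad N_3\gtrsim\frac1{\varepsilon^2\ln^2\ell},\qquad N_d\gtrsim\frac1{\varepsilon^2}\quad(d\ge4).$$

*Proof.* See Appendix D. ∎

As in [2], we hide a mode of constant mass in a flat region of radius $R$. Suppose that the hidden set has volume $v$ and capacity $\Gamma$. A law that avoids it has Fisher information at least of order $\Gamma/R^d$, and finding it takes about $R^d/v$ queries. This gives a lower bound of order $(\Gamma/v)\varepsilon^{-2}$.

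Smoothness forces the mode to have radius at least of order $\sqrt\ell$, so a round mode loses a power of $\ell$. Theorem 2 shows that this loss is real for $d\le2$. In higher dimensions, we improve the ratio $\Gamma/v$ by attaching a needle or a tree to the mode.

**Theorem 4.** *For $d\ge5$, $K\ge1$ and small $\varepsilon$, we have $N_d(K,\varepsilon)\gtrsim K/\varepsilon^2$.*

*Proof.* See Appendix E. ∎

## VI. Comparison with Related Works

### A. Comparison with earlier sampling bounds

For every fixed $d\ge2$, Theorem 3 raises the exponent in [2] from $2d/(d+2)$ to the optimal value $2$. Theorem 2 shows that the univariate bound of [2] is sharp, including its logarithm.

Our upper bounds use entropy dissipation and a random stopping time, as in [1]. Their constants are not polynomial in $d$, so they do not replace the high-dimensional guarantees of [3], [4].

### B. Comparison with finding stationary points

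An $\varepsilon$-stationary point can be found with $O(\ln(1/\varepsilon))$ queries when $d=1$ [10], and with $O(1/\varepsilon)$ queries when $d=2$ [11]. The exponent is two in high dimension [9], and for randomized algorithms it first reaches two at $d=6$ [12]. For sampling, it reaches two already at $d=2$. The reason is that an optimizer may stop anywhere in a flat region, whereas a sampler must search that region for hidden mass.

## VII. Conclusion

For fixed $K$, we have determined the query complexity of sampling in Fisher information up to constants in every dimension except three. For $d\ge5$, the dependence on $K$ is also sharp. Two questions remain open: the factor $(\ln\ln(1/\varepsilon))^2$ in dimension three, and the optimal dependence on $K$ for $d\le4$.

## Appendix A: Proof of Proposition 1

Summing over unordered edges, define
$$\mathcal E(u,v)=\sum_{z\sim z'}c(z,z')\big(u(z)-u(z')\big)\big(v(z)-v(z')\big),\qquad\mathcal E(u)=\mathcal E(u,u).$$
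Let $mf_0$ be the law of the initial bin. Let $m(z)f_i(z)$ be the probability that round $i$ is completed and ends at $z$. We need two lemmas.

**Lemma 1.** *If $f\ge0$ and $F=\sum_zf(z)\psi_z$, then $I(F\pi)\lesssim b^{-2}\mathcal E(\sqrt f)$.*

**Lemma 2.** *Suppose $\mathrm{KL}(mf_0\|m)\le K$, with $K\ge1$. Consider any abort rule that allows a bounded number of steps and does not depend on the outcome of the step it cancels. If $p$ is its probability of aborting within $k$ rounds, then*
$$\frac1k\sum_{i=1}^k\mathcal E\big(\sqrt{f_i}\big)\lesssim\frac{K+p\ln n}{n}.$$

In Algorithm 1, data processing gives $\mathrm{KL}(mf_0\|m)\le K$. The output law is $k^{-1}\sum_{i=1}^k\sum_zf_i(z)\psi_z\pi$. Proposition 1 now follows from (F1) and the two lemmas. ∎

### A. Proof of Lemma 1

Fix $x$ with $F(x)>0$. Let $\Delta$ be the oscillation of $\sqrt f$ over $\{z:\psi_z(x)>0\}$. Since $\sum_z\nabla\psi_z=0$,
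$$|\nabla F|=\Big|\sum_z(f(z)-F)\nabla\psi_z\Big|\lesssim\frac{\Delta}{b}\sum_z\big(\sqrt{f(z)}+\sqrt F\big)\sqrt{\psi_z}\lesssim\frac{\Delta}{b}\sqrt F .$$
Any two distinct bins with $\psi_z(x)>0$ are neighbors. Therefore
$$\Delta^2\le4\sum_z\psi_z(x)\sum_{z'\sim z}\big(\sqrt{f(z)}-\sqrt{f(z')}\big)^2 .$$
Integrating $|\nabla F|^2/F$ against $\pi$ proves the lemma. ∎

### B. Proof of Lemma 2

A completed step from $z$ is a halt with probability $m(z)/w(z)$. Hence the expected number of completed steps from $z$ in round $i$ is $w(z)f_i(z)$. The expected number of moves from $z$ to $z'$ in that round is $s\,c(z,z')f_i(z)$.

Sum the increments of a bounded function $u$ along round $i$ and take expectations. This gives
$$s\,\mathcal E(f_i,u)=\sum_zm(f_{i-1}-f_i)u-\mathbb E\big[u(\text{last position});\ \text{abort in round }i\big].\tag{1}$$
All sums converge absolutely, because the number of steps is bounded.

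For $M\ge1$, define the convex function
$$\Phi(t)=\int_0^t\ln\big(\min\{v,M\}+1/n\big)\,dv .$$
It satisfies $\Phi'\ge-\ln n$ and $-1\le\Phi(t)\le t\ln t+1$. Take $u=\Phi'(f_i)$ in (1). By convexity, $(f_{i-1}-f_i)\Phi'(f_i)\le\Phi(f_{i-1})-\Phi(f_i)$. Summing over $i$,
$$s\sum_{i=1}^k\mathcal E\big(f_i,\Phi'(f_i)\big)\le K+2+p\ln n .$$
Let $M\to\infty$. Fatou's lemma and the inequality $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$ give
$$\frac1k\sum_{i=1}^k\mathcal E\big(\sqrt{f_i+1/n}\big)\le\frac{K+2+p\ln n}{4n}.$$
Finally, $0\le\sqrt{f_i+1/n}-\sqrt{f_i}\le n^{-1/2}$, and the conductances sum to $3^d-1$. Thus
$$\mathcal E(\sqrt{f_i})\le2\mathcal E\big(\sqrt{f_i+1/n}\big)+2\cdot3^d/n,$$
which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbb P_m$ denote the law of the walk started from $m$ and run without a budget.

**Lemma 3.** *Every round ends almost surely. Under $\mathbb P_m$, every round starts with law $m$. For $t\ge j\ge1$, the first $j$ rounds contain more than $Cst$ steps with $\mathbb P_m$-probability at most $2e^{-t}$.*

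**Cost of one attempt.** Each visited bin costs at most $(4b/h)^d$ queries in line 2. Each trial in line 3 succeeds with conditional probability at least $e^{-dh^2/4}$. By Lemma 3 and a Chernoff bound, $k$ rounds need at most $Cn$ steps and $Cne^{dh^2/4}$ trials, except with $\mathbb P_m$-probability $3e^{-k}$.

The actual run without a budget has KL divergence at most $K$ from the run started from $m$. For $k\ge3$, (F2) therefore shows that
$$B=Cn\big((b/h)^d+e^{dh^2/4}\big)\quad\Longrightarrow\quad p\lesssim K/k.\tag{2}$$

Call a procedure a *$\delta$-attempt* if it aborts with probability at most $1/8$ and its sub-probability output law satisfies $I\le\delta^2/2$. Take $b=h=s=1$ and $k=\lceil C_1K/\min\{\delta,1\}^2\rceil$, with $C_1$ large. Then (2) gives $p\le1/8$ and $p\ln n\lesssim K$. By Proposition 1, this is a $\delta$-attempt with budget $O(k)$.

**A last attempt without queries.** Smoothness gives
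$$e^{-V(x+v)}\ge e^{-V(x)-\langle\nabla V(x),v\rangle-|v|^2/2}.$$
Integrating in $x$ yields $\mathbb E_\pi e^{-\langle\nabla V,v\rangle}\le e^{|v|^2/2}$. Averaging over a centered Gaussian $v$ with covariance $\frac12\mathrm{Id}$ yields $\mathbb E_\pi e^{|\nabla V|^2/4}\le2^{d/2}$. By (F2), $\mathbb E_{\mu_0}|\nabla V|^2\lesssim K$.

Let $x_0\sim\mu_0$, and let $\xi$ be an independent standard Gaussian. By (F1), the law of $x_0+\xi$ satisfies
$$I\le\mathbb E|\nabla V(x_0+\xi)-\xi|^2\lesssim K .$$
For $\delta^2\ge CK$, this is a $\delta$-attempt that never aborts.

**Restarts.** Run independent $2^j\varepsilon$-attempts for $j=0,1,\ldots$ until one succeeds. Use the attempt without queries as soon as $4^j\varepsilon^2\ge CK$. By (F1), the final law satisfies
$$I\le\sum_{j\ge0}8^{-j}\,4^j\varepsilon^2/2=\varepsilon^2.\tag{3}$$
The budgets sum to $O(K/\varepsilon^2+K\ln(2K))$. ∎

### A. Proof of Lemma 3

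Call a move from $z$ to $z'$ *upward* if $m(z')>m(z)$. Since $\sum_zm(z)=1$, every run of consecutive upward moves is finite.

The other moves from $z$ have total weight at most $2(3^d-1)s\,m(z)$. Hence each step that is not upward is a halt with conditional probability at least $1/(2\cdot3^ds)$. Rounds therefore end almost surely. By a Chernoff bound, $j\le t$ rounds contain more than $Cst/2$ such steps with probability at most $e^{-t}$.

Consider a trajectory of $j$ rounds whose steps are taken from $y_0,\ldots,y_q$. Its probability under $\mathbb P_m$ is
$$\frac{m(y_0)\,m(y_q)}{\prod_{i=0}^qw(y_i)}\times(\text{product of the weights of its first }q\text{ steps}).$$
This is invariant under reversal. Thus $y_q$ has law $m$, and the number of upward moves has the same law as the number of strictly downward moves. The tail bound follows. ∎

## Appendix C: Proof of Theorem 2

It suffices to construct, for all $\delta$ below a threshold $\delta_0(d,K)$, a $\delta$-attempt whose budget has the claimed order with $\delta$ in place of $\varepsilon$. We then restart as in (3), and finish with the algorithm of Theorem 1 at accuracy $\delta_0/2$ once $2^j\varepsilon>\delta_0$. The budgets decrease geometrically, and the cost of the last stage does not depend on $\varepsilon$.

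In both cases below, let $h=\sqrt{\ln(1/\delta)}$.

**Case 1: $d=1$.** Take $s=1$, $k=\lceil C_1K\rceil$ and $b=h\lceil1/(\delta h)\rceil$. By (2) and Proposition 1, this is a $\delta$-attempt with budget
$$B\lesssim K\big(b/h+\delta^{-1/4}\big)\lesssim K/(\delta h).$$

**Case 2: $d=2$.** Let $\varrho(z)$ be the expected number of distinct bins visited in one round started at $z$.

**Lemma 4.** *There is a constant $C_0$ such that, for all large $s$, the set $A=\{z:\varrho(z)>C_0s/\ln s\}$ satisfies $m(A)\le e^{-\sqrt s}$.*

Take $s=\lceil\delta^{-1/3}\rceil$ and $k=s^2$, so that $n\asymp1/\delta$. Let $Y_i$ be the number of distinct bins visited in round $i$, and define
$$\widetilde Y_i=\min\{Y_i,Cs^{3/2}\}\,\mathbf 1(\text{round }i\text{ starts outside }A).$$
By Lemmas 3 and 4, $Y_i=\widetilde Y_i$ for all $i\le k$, except with $\mathbb P_m$-probability $3ke^{-\sqrt s}$. Given the earlier rounds, $\widetilde Y_i$ has mean at most $C_0s/\ln s$. Azuma's inequality gives
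$$\mathbb P_m\Big(\sum_{i=1}^k\widetilde Y_i>2C_0n/\ln s\Big)\le e^{-cs/\ln^2s}.$$
The trials are bounded as in Appendix B. Hence the budget
$$B=Cn\Big(\frac{b^2}{h^2\ln s}+e^{h^2/2}\Big)$$
is exceeded with $\mathbb P_m$-probability at most $e^{-\sqrt s/2}$. By (F2), $p\lesssim K/\sqrt s$. For small $\delta$, this gives $p\le1/8$ and $p\ln n\lesssim K$.

Let $b$ be the smallest multiple of $h$ with $nb^2\ge C_1K/\delta^2$. Proposition 1 shows that we have a $\delta$-attempt. Its budget is
$$B\lesssim\frac{K}{\delta^2\ln^2(1/\delta)}+\delta^{-3/2}\lesssim\frac{K}{\delta^2\ln^2(1/\delta)}.\qquad∎$$

### A. Proof of Lemma 4

Start one round from any law $\nu$ with $\mathrm{KL}(\nu\|m)\le\sqrt s$. Let $mf$ be the law of its endpoint, and set $u=\sqrt f$. Apply Lemma 2 with $k=1$ and a bound on the number of steps that tends to infinity. Fatou's lemma gives
$$s\,\mathcal E(u)\lesssim\sqrt s.\tag{4}$$

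Let $e(x)$ be the probability that a round started at $x$ ends without returning to $x$. The expected number of visits to $x$ is $w(x)f(x)$. Hence $x$ is visited with probability $w(x)f(x)e(x)$.

A round is a random walk on a network with edge conductances $s\,c(z,z')$, in which each $z$ is also joined to an absorbing vertex by the conductance $m(z)$. Dirichlet's principle [8, Ch. 2] gives
$$w(x)e(x)\le s\,\mathcal E(g)+\sum_zm(z)g(z)^2$$
for every finitely supported $g$ with $g(x)=1$.

Let $\varphi(z)=\big(1-5\ln(1+|z|)/\ln s\big)_+$. In two dimensions,
$$\sum_z\varphi(z)^2\lesssim s^{2/5},\qquad\sum_{z\sim z'}\big(\varphi(z)-\varphi(z')\big)^2\lesssim1/\ln s .$$
Define $v_x(z)=\min\{u(z),u(x)\}\,\varphi(z-x)$. Using $g=v_x/u(x)$ and summing over $x$,
$$\sum_z\nu(z)\varrho(z)\le\sum_x\Big(s\,\mathcal E(v_x)+\sum_zm(z)v_x(z)^2\Big).\tag{5}$$
On an edge with $u(z)\le u(z')$,
$$|v_x(z')-v_x(z)|\le|u(z')-u(z)|\,\varphi(z'-x)+u(z)\,|\varphi(z'-x)-\varphi(z-x)|.$$
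On the same edge, $c(z,z')u(z)^2\le m(z)f(z)+m(z')f(z')$. Since $\sum_zmf=1$, (4) shows that the right side of (5) is at most a constant times
$$s^{2/5}\big(s\,\mathcal E(u)+1\big)+s/\ln s\lesssim s/\ln s .$$

Thus $\sum_z\nu\varrho\le C_0s/\ln s$ for a suitable $C_0$. If $m(A)>e^{-\sqrt s}$, we could take $\nu=m(\cdot\mid A)$ and obtain a contradiction. ∎

## Appendix D: Proof of Theorem 3

Write $g_S$ for the average of $g$ over a set $S$, and let $P=[0,1]^d$. We begin with three estimates.

**Lemma 5.** *Let $S\subset S'$ be axis-parallel cubes in $\mathbb R^q$ with sides $t\le L$. Then*
$$(g_S-g_{S'})^2\lesssim G_q\int_{S'}|\nabla g|^2,$$
*in which $G_1=L$, $G_2=\ln(2L/t)$, and $G_q=t^{2-q}$ for $q\ge3$.*

The *wire* from $x$ to $y$ is the probability density $\omega_{x,y}=\int_0^1\mathbf 1_{P+x+t(y-x)}\,dt$.

**Lemma 6.** *Both $(g_{P+x}-g_{P+y})^2$ and $\int(g-g_{P+x})^2\omega_{x,y}$ are at most*
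$$C(1+|x-y|^2)\int|\nabla g|^2\omega_{x,y}.$$

For $d\ge4$ we also define a *tree* of depth $J$. Its only cube of level $J$ is $H=[0,3^J]^d$. For $j\ge1$, a cube $x+[0,3^j]^d$ of level $j$ has four children of side $3^{j-1}$, with lower corners
$$x+2\cdot3^{j-1}(\sigma_1,\sigma_2,0,\ldots,0),\qquad\sigma_1,\sigma_2\in\{0,1\}.$$
Let $\tau_j$ be $40^j$ times the sum of the wires from the lower corners of the level $j$ cubes to those of their children. Let $S_j$ be the support of $\tau_j$, and let $\tau=\sum_{j=1}^J\tau_j$.

**Lemma 7.**

*(a) $\tau_j\le4\cdot40^j$ and $\int\tau\lesssim40^J$. For $t\ge1$, the $t$-neighborhood of $S_j$ has volume $O(4^{J-j}3^jt^d)$.*

*(b) $(g_P-g_H)^2\lesssim4^{-J}\int|\nabla g|^2(\mathbf 1_H+\tau)$.*

*(c) $\int(g-g_P)^2\tau\lesssim40^J\int|\nabla g|^2\tau$.*

By (F1), it suffices to prove the theorem for $d\le4$.

**Construction.** A *cutoff of width $t$* for a set $S$ is a smooth function $\chi$ with values in $[0,1]$ that equals one on $S$, vanishes outside the $t$-neighborhood of $S$, and satisfies $\|\nabla^2\chi\|\lesssim t^{-2}$. Such functions exist by mollification.

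Let $R$ be large and $r=C_2\sqrt{\ln R}$. Let $B_r$ denote the ball of radius $r$ about the origin. Define a function $W_1$ and a number $\Gamma$ as follows.

- For $d=1$, let $W_1=0$ and $\Gamma=1/R$.
- For $d=2$, let $W_1=0$ and $\Gamma=1/\ln R$.
- For $d=3$, let $L=\lceil r^3\rceil$, $S=[0,L]\times[0,1]^2$ and $\Gamma=L/\ln L$. Let $W_1$ be $2\ln L$ times a cutoff of width $C_2\sqrt{\ln L}$ for $S\cup B_{2r}$.
- For $d=4$, take the smallest $J$ with $4^J\ge r^4$, and let $\Gamma=4^J$. Let $W_1=\sum_{j=1}^J4j\chi_j$, in which $\chi_j$ is a cutoff of width $C_2j^2$ for $S_j\cup B_{2r}$.

In each case, $W_1$ equals its maximum $a=O((\ln\ln R)^2)$ throughout $B_{2r}$. Let $\chi$ be a cutoff of width $r$ for $B_r$, and define
$$W=W_1+A\chi,\qquad\text{with }A\text{ given by}\quad e^{A+a}=\frac{R^d}{2|B_{2r}|}.$$
Then $W\ge0$, and $\|\nabla^2W\|\le1/2$ if $C_2$ is large. The support $D$ of $W$ has diameter polylogarithmic in $R$. Using Lemma 7(a) in the last case,
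$$|D|\lesssim\sqrt{\ln R},\quad\ln R,\quad L\ln L,\quad4^J\qquad\text{for }d=1,2,3,4\text{ respectively}.\tag{6}$$
Moreover, $\int_De^W\le R^d/2+|D|e^a\le R^d$.

Let $Q=[-R,R]^d$ and $V_{\rm flat}(x)=\frac14\sum_i(|x_i|-R)_+^2$. For $\theta\in[-R/4,R/4]^d$, define
$$V_\theta=V_{\rm flat}-W(\cdot-\theta),\qquad\mu_0\propto e^{-V_{\rm flat}}.$$
Then $\nabla V_\theta$ is $1$-Lipschitz and $d\mu_0/d\pi_\theta\le2$. Hence Assumption 1 holds with $K=1$.

**An accurate output must hit the hidden set.** Fix $\theta$, and translate $P,B_r,S,H,D$ and the tree by $\theta$. Write the output law as $\mu=g^2e^{-V_\theta}dx$, and let
$$E=\int|\nabla g|^2e^{-V_\theta}=I(\mu)/4\le\varepsilon^2/4 .$$
We claim that
$$(g_P-g_Q)^2\lesssim E/\Gamma.\tag{7}$$
For $d\le2$, this is Lemma 5.

For $d=3$, we have $e^{-V_\theta}\ge L^2$ on $S$. Lemma 6, averaged over the $L$ unit cubes of $S$, gives
$$(g_P-g_S)^2\lesssim L\int_S|\nabla g|^2\le E/L .$$
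Here we used that a wire of length $t\ge1$ along the axis has density at most $1/t$. Let $S'=\theta+[0,L]^3$. Applying Lemma 5 with $q=2$ to each cross section and averaging gives $(g_S-g_{S'})^2\lesssim E\ln L/L$. Lemma 5 with $q=3$ gives $(g_{S'}-g_Q)^2\lesssim E/L$. This proves (7) for $d=3$.

For $d=4$, we have $1+\tau\lesssim e^{-V_\theta}$ on $Q$, because $e^4>40$. Thus (7) follows from Lemma 7(b) and from Lemma 5 applied to $H\subset Q$.

Next, $e^{-V_\theta}\asymp R^d/r^d$ on $B_r$. By (F3) on this ball,
$$R^dg_P^2\lesssim R^d(g_P-g_{B_r})^2+R^dg_{B_r}^2\lesssim r^{d+2}E+\mu(D).\tag{8}$$
Since $\mu_0(Q)\ge1/2$, (F3) for $\mu_0$ gives
$$\mu(D^c)\le\int g^2e^{-V_{\rm flat}}\lesssim R^2E+R^dg_Q^2.\tag{9}$$
In all four cases, $R^d/\Gamma\ge R^2\ge r^{d+2}$. Combining (7), (8) and (9),
$$1\le C_3R^d\varepsilon^2/\Gamma+C_3\,\mu(D).$$
Choose $R$ to be the largest power of two for which the first term is at most $1/2$. Then $R^d\asymp\Gamma/\varepsilon^2$ and $\ln R\asymp\ell$. For every $\theta$, the output lies in the hidden set with probability at least $1/(2C_3)$.

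**The hidden set is hard to hit.** Draw $\theta$ uniformly. Run an algorithm with $T$ queries on $V_{\rm flat}$. Its queries and output are independent of $\theta$, so one of them lies in the hidden set with probability $O((T+1)|D|/R^d)$. Otherwise, the run on $V_\theta$ is identical and its output misses the hidden set. Hence
$$T+1\gtrsim\frac{R^d}{|D|}\asymp\frac{\Gamma}{|D|\,\varepsilon^2}.$$
Substituting (6), and using $\ln L\asymp\ln\ell$, gives the four bounds. ∎

### A. Proof of Lemma 5

The case $q=1$ follows from the Cauchy–Schwarz inequality. For $q\ge2$, the cube $S$ is the image of $S'$ under a homothety with center $x_0\in S$. Let $S(v)$ be the image with side $v\in[t,L]$. Then
$$\Big|\frac{d}{dv}g_{S(v)}\Big|\lesssim v^{-q}\int_{S(v)}|\nabla g| .$$
If $x\in S(v)$, then $v\gtrsim t+|x-x_0|$. Integrating in $v$ gives
$$|g_S-g_{S'}|\lesssim\int_{S'}|\nabla g(x)|\,(t+|x-x_0|)^{1-q}dx .$$
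The Cauchy–Schwarz inequality finishes the proof. ∎

### B. Proof of Lemma 6

Differentiating in $t$ and using Jensen's inequality gives, for all $t\in[0,1]$,
$$\big(g_{P+x+t(y-x)}-g_{P+x}\big)^2\le|x-y|^2\int|\nabla g|^2\omega_{x,y}.$$
The first bound is the case $t=1$. For the second, also apply (F3) on each translate of $P$ and integrate in $t$. ∎

### C. Proof of Lemma 7

There are $4^{J-j}$ disjoint cubes of level $j$. Each contains its four wires, which have length $O(3^j)$ and density at most one. This proves (a).

For (b), let $\alpha_j$ be the average of $g$ over the level $j$ cubes. Let $\beta_j$ be its average over the unit cubes at their lower corners. Then $\alpha_J=g_H$, $\beta_J=g_P$ and $\alpha_0=\beta_0$. Jensen's inequality and Lemmas 5 and 6 give
$$(\alpha_j-\alpha_{j-1})^2\lesssim4^{-J}(4/9)^j\int_H|\nabla g|^2,$$
$$(\beta_j-\beta_{j-1})^2\lesssim4^{-J}(36/40)^j\int|\nabla g|^2\tau_j .$$
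Take square roots and sum the two geometric series.

For (c), let $E_\tau=\int|\nabla g|^2\tau$. For a wire of level $j$, both quantities in Lemma 6 are $O((9/40)^jE_\tau)$. Summing square roots along the path to the root gives $\int(g-g_P)^2\omega\lesssim E_\tau$ for every wire $\omega$ of the tree. The total weight of the wires is $O(40^J)$. ∎

## Appendix E: Proof of Theorem 4

By (F1) and Theorem 3, we may assume that $d=5$ and that $K$ exceeds a large absolute constant. It suffices to use potentials whose Hessians are bounded by an absolute constant, since rescaling then changes $\varepsilon$ by a constant factor.

**Construction.** Let $M=\lfloor K\rfloor$. For large constants $C_4$ and $A$, set
$$r=C_4\ell,\qquad\rho=r\varepsilon^{-1/2},\qquad R=\varepsilon^{-0.95}.$$
Take the smallest $J$ with $4^J\ge A\varepsilon^2\rho^5=Ar^4\rho$, and let
$$\Theta=\rho^54^{-J}\asymp1/(A\varepsilon^2).$$
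As $\varepsilon\to0$, we have $3^J=o(\rho)$, $40^J=o(\rho^3)$ and $\rho^3+R^2=o(\Theta)$.

Let $y_0=0$. For $1\le i\le M$, independently draw $y_i$ uniformly from $[-R,R]^5$ and $\xi_i$ uniformly from $[-\rho/2,\rho/2]^5$. Define the chambers $Q_i=y_i+[-\rho,\rho]^5$ for $0\le i\le M$, and the exits $x_i=y_{i-1}+\xi_i$. Stage $i\ge1$ is the density
$$\lambda_i=2^i\Big(\tau(\cdot-x_i)+\rho^5\omega_{x_i,y_i}+\tau(\cdot-y_i)+\mathbf 1_{Q_i}\Big).$$
It consists of a tree in the previous chamber, a wire, a tree in the new chamber, and the new chamber itself.

For $-q\le i\le0$, define $Q_i=2^{-i}Q_0$ and $\lambda_i=2^{6i}\mathbf 1_{Q_i}$. Here $q$ is the smallest integer with $2^q\rho\ge4R$. For all $-q\le i\le M$, we have $\int\lambda_i\asymp2^i\rho^5$. Let $\lambda=\sum_i\lambda_i$.

**Smoothing.** Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. For $t\ge1$, let $\kappa_t=\kappa\,\chi(\cdot/t)$, in which $\chi$ is a fixed cutoff of width $1/2$ for $B_{1/2}$. The first two derivatives of $\kappa$ and of $\kappa_t$ are bounded by $C\kappa$.

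If $S'$ contains the $t$-neighborhood of $S$, then
$$(\kappa-\kappa_t)*\mathbf 1_S\lesssim e^{-t/4}\,\kappa*\mathbf 1_{S'}.\tag{10}$$
To see this at a point $x$, move each $y\in S$ with $|y-x|\ge t/2$ a distance $t/4$ toward $x$. The kernel increases by a factor at least $e^{t/4-1}$, and the volume element shrinks by a factor at most $2^4$.

Let $p_0=\kappa*\sum_{i\le0}\lambda_i$. For $i\ge1$, obtain $p_i$ from $\lambda_i$ by convolving the level $j$ part of each tree with $\kappa_{C_4j}$, and the wire and chamber with $\kappa_r$. Let $D_i$ be the support of $p_i$, and let $p=\sum_{i=0}^Mp_i$.

For large $C_4$ and small $\varepsilon$, (10) bounds the parts lost by truncation.

- For a tree, take $S'$ to be the chamber that contains it. Each chamber is used at most twice, and $\sum_j40^je^{-C_4j/4}$ is small. The total loss is at most $\frac14\kappa*\lambda$.
- For the wires and chambers, take $S'=Q_{-q}$. Their heights sum to at most $\varepsilon^{-4}$, while $2^{-6q}\ge\varepsilon^3$. The total loss is at most $\varepsilon\,\kappa*\lambda$.

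Thus $\frac12\kappa*\lambda\le p\le\kappa*\lambda$. It follows that $|\nabla p|+\|\nabla^2p\|\lesssim p$, so $V=-\ln p$ has Hessian bounded by an absolute constant.

Let $\mu_0\propto p_0$, which does not depend on the random choices. Since $p_0\le p$,
$$\mathrm{KL}(\mu_0\|\pi)\le\ln\frac{\int p}{\int p_0}\le M\ln2+C\le K .$$

**An accurate output must hit the last stage.** For a function $G$, let $a_i=G_{Q_i}$ and $E_i=\int|\nabla G|^2(\lambda_{i-1}+\lambda_i)$, with $\lambda_{-q-1}=0$. We claim that
$$2^i\rho^5(a_i-a_{i-1})^2\lesssim\Theta E_i\quad(i>-q),\qquad\int(G-a_i)^2\lambda_i\lesssim\Theta E_i\quad(i\ge-q).\tag{11}$$
For $i\le0$, both bounds follow from (F3) on cubes of side $O(R)$.

For $i\ge1$, consider the four averages $a_{i-1}$, $G_{P+x_i}$, $G_{P+y_i}$ and $a_i$. By Lemmas 5 and 7(b), the first and last consecutive differences have squares $O(2^{-i}4^{-J}E_i)$. By Lemma 6, the middle difference has square $O(2^{-i}\rho^{-5}R^2E_i)$. This proves the first bound in (11).

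Each of the four pieces of $\lambda_i$ has mass $O(2^i\rho^5)$. By Lemma 7(c), Lemma 6 or (F3), each also satisfies a Poincaré inequality centered at one of the four averages, with constant $O(40^J+R^2)=O(\Theta)$. This proves the second bound.

Summing the inequalities $2^{i-1}a_{i-1}^2\le\frac34\,2^ia_i^2+\frac32\,2^i(a_i-a_{i-1})^2$ gives
$$\sum_i2^ia_i^2\lesssim2^Ma_M^2+\sum_i2^i(a_i-a_{i-1})^2 .$$
Together with (11), this yields
$$\int G^2\lambda\lesssim\Theta\int|\nabla G|^2\lambda+2^M\int_{Q_M}G^2.\tag{12}$$

Write the output law as $\mu=g^2p\,dx$, so that $\int|\nabla g|^2p\le\varepsilon^2/4$. Take $G=\kappa*g$. Jensen's inequality and (F3) for $\kappa$ give
$$|\nabla G|^2\le\kappa*|\nabla g|^2,\qquad G^2\le\kappa*g^2\le G^2+C\kappa*|\nabla g|^2 .$$
The truncation estimate also gives $2^M\kappa*\mathbf 1_{Q_M}\le p_M+2\varepsilon p$. Substituting these into (12),
$$1\le\int(\kappa*g^2)\lambda\lesssim\Theta\varepsilon^2+\mu(D_M)+\varepsilon .$$
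Since $\Theta\varepsilon^2\le1/A$, we can now fix the constant $A$ so that $\mu(D_M)\ge c$.

**The stages must be found in order.** Let $\mathcal F_i$ be generated by $(\xi_j,y_j)_{j\le i}$. For every fixed $x$, we claim that
$$\mathbb P(x\in D_{i+1}\mid\mathcal F_i)\lesssim\varepsilon^2,\qquad\mathbb P(x\in D_j\mid\mathcal F_i)\lesssim\varepsilon^{2.2}\quad(j\ge i+2).\tag{13}$$
For the first bound, consider the parts of $D_{i+1}$ separately.

- The smoothed exit tree has volume $O(4^J)$ by Lemma 7(a). It is hit with probability $O(4^J/\rho^5)=O(\varepsilon^2)$.
- The new chamber and its tree are hit with probability $O((\rho/R)^5)=O(\varepsilon^{2.2})$.
- The smoothed wire is covered by balls of radius $O(r)$ about the points $(1-t)x_{i+1}+ty_{i+1}$, with $t\in(r/R)\mathbb Z\cap[0,1]$. Such a point has conditional density $O(\max\{\rho,tR\}^{-5})$. Summing over $t$ gives probability $O((r/\rho)^4)=O(\varepsilon^2)$.

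For $j\ge i+2$, the center $y_{j-1}$ is also independent of $\mathcal F_i$. All the relevant centers then have conditional density $O(R^{-5})$. The probability is $O((\rho/R)^5+(r/R)^4)$, which proves (13).

We finish with a progress argument of the kind used in [9]. Fix the randomness of an algorithm with $T$ queries, and treat its output as query $T+1$. Define a reference run with a *level* $i$, initially zero. If a query lies in $D_{i+1}$, increase $i$ by one. Then answer using the potential $-\ln(p_0+\cdots+p_i)$.

Call a query a *skip* if it lies in some $D_j$ with $j\ge i+2$, in which $i$ is the level before the query. Without skips, the reference run agrees with the true run.

The queries that would be made after reaching level $i$, if the level never increased again, are $\mathcal F_i$-measurable. By (13), a skip therefore occurs with probability $O(M^2(T+1)\varepsilon^{2.2})$. Similarly, level $i$ is reached and then left within $t$ queries with probability $O(t\varepsilon^2)$.

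Suppose that there is no skip and that the output lies in $D_M$. Then level $M$ is reached, so at least $M/2$ levels were left within $2(T+1)/M$ queries. Markov's inequality gives
$$c\le\mathbb E\,\mu(D_M)\lesssim\frac{(T+1)\varepsilon^2}{M}+M^2(T+1)\varepsilon^{2.2}.$$
For small $\varepsilon$, the first term dominates. Hence $T\gtrsim K/\varepsilon^2$. ∎
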